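# Partial copulas and the average Kendall's tau: short proofs of the asymptotic representations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gijbels, Omelka and Veraverbeke (2015a) derived $\sqrt n$-representations for the empirical partial copula, with margins following parametric or nonparametric location-scale models, and for an estimator of the average conditional Kendall's tau. We give short, self-contained proofs of these three theorems. The covariate is scalar and may affect the conditional copula. We work under their smoothness, moment and bandwidth conditions; as in their proofs, the derivatives in the nonparametric conditions are taken to be bounded, and the expectations in the statements to be finite. The main step is an elementary bound for the empirical process below a curve of small total variation. It replaces Hölder classes and sharp uniform rates for the regression estimators by pointwise moment bounds. For Kendall's tau, a variance calculation given the covariates replaces the theory of $U$-processes.

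**MSC 2010 subject classifications:** Primary 62G05, 62H20; secondary 62G20.

**Keywords and phrases:** Conditional copula, empirical copula process, Kendall's tau, local linear smoothing, partial copula, residuals, total variation.

**Contents**

1. Introduction
2. Copulas, association measures and their estimators
3. Theoretical results
4. Conclusion and Discussion

Appendix A: A common reduction for location-scale models
Appendix B: Parametric location-scale models
Appendix C: Nonparametric location-scale models
Appendix D: The average conditional Kendall's tau
Appendix E: Auxiliary results

## 1. Introduction

Let a pair of responses $(Y_1,Y_2)$ be recorded together with a real covariate $X$. The dependence of the responses at $X=x$ is described by the conditional copula $C_x$. Averaging $C_X$ over $X$ gives the *partial copula* (Bergsma, 2004). Averaging the Kendall's tau of $C_X$ gives the *average conditional Kendall's tau*.

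Gijbels, Omelka and Veraverbeke (2015a), henceforth GOV, studied estimators of both quantities. Their theory rests on three asymptotic representations. Theorems 1 and 2 of GOV concern the partial copula in parametric and nonparametric location-scale models, and their Theorem 7 concerns the average tau. GOV do not single out one of these as the main theorem, so we prove all three. The original proofs take more than twenty pages. For the partial copula they also import the negligibility of the empirical remainder terms from Gijbels, Omelka and Veraverbeke (2015b), and uniform bounds for local linear estimators from Ojeda (2008).

The closest later work assumes that $C_x$ does not depend on $x$. Neumeyer, Omelka and Hudecová (2019) expand the joint distribution function of the residuals and then use the differentiability of the copula map, due to Bücher and Volgushev (2013). We follow this order of steps. Neumeyer and Omelka (2023) generalize the differentiability result and take equicontinuity of the residual process as a hypothesis. Derumigny and Fermanian (2019) study the conditional Kendall's tau itself. We know of no later proof of the three theorems in their stated generality.

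With nonparametric margins, the hard step is the equicontinuity. Following Akritas and Van Keilegom (2001), one usually shows that the estimated curves lie in a Hölder ball of order greater than one. One derivative appears insufficient, because the regions below Lipschitz curves do not form a Donsker class; see Portier and Segers (2018, Section 3.4). Our starting point is that this failure costs only logarithmic factors. For curves that differ from a constant by at most $R\ge1/n$ in size and total variation, the empirical process moves by $O_P(\sqrt R\log^2n)$ (Lemma E.2). Under the conditions of GOV, pointwise moment bounds show that $R$ is a negative power of $n$, which is enough.

Lemma E.2 is proved by repeated bisection. This elementary form of chaining is familiar from work on lower layers and matchings (Dudley, 1999; Leighton and Shor, 1989). Our contribution is its use for residuals.

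Section 2 defines the estimators, Section 3 states the results, and Section 4 compares the proofs. Assumptions and proofs are in Appendices A–D, and four auxiliary lemmas are proved in Appendix E.

## 2. Copulas, association measures and their estimators

### 2.1. Partial copula and average Kendall's tau

Let $(Y_i,X_i)$, $i=1,\dots,n$, with $Y_i=(Y_{1i},Y_{2i})$, be independent copies of the responses and the covariate. The covariate has distribution function $F_X$, density $f_X$ and support $R_X$. Inequalities between vectors are componentwise, and $j$ ranges over $\{1,2\}$.

Let $H_x$ be the distribution function of the responses given $X=x$, with continuous margins $F_{jx}$. Put $U_{ji}=F_{jX_i}(Y_{ji})$ and $U_i=(U_{1i},U_{2i})$, and let $(U,X)$ be a generic copy of $(U_i,X_i)$. Each coordinate of $U$ is uniform and independent of $X$, while the pair has conditional distribution function $C_x$. Define

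$$\bar C(u)=\mathsf E\,C_X(u),\qquad \tau(x)=4\int C_x\,dC_x-1,\qquad \tau^A=\mathsf E\,\tau(X).$$

We write $C_x^{(j)}$ and $\bar C^{(j)}$ for the derivatives in $u_j$, set to zero when $u_j\in\{0,1\}$. The symbol $\mathsf E_X$ denotes integration over $X$ with the sample held fixed.

### 2.2. Estimation of the average Kendall's tau

For a kernel $k$ and a bandwidth $h=h_n$, the local linear weights are

$$w_i(x)=\frac{k(s_i)}{nh}\,\frac{S_2(x)-s_iS_1(x)}{S_0(x)S_2(x)-S_1^2(x)},\qquad s_i=\frac{x-X_i}{h},\qquad S_l(x)=\frac1{nh}\sum_i s_i^l\,k(s_i).$$

The estimator of $\tau^A$ is $\tau_n^A=n^{-1}\sum_i\tau_n(X_i)$, where

$$\tau_n(x)=\frac{4}{1-\sum_iw_i^2(x)}\sum_{i,l}w_i(x)w_l(x)\,\mathbb I\{Y_i<Y_l\}-1 .$$

### 2.3. Estimation of the partial copula

In a location-scale model,

$$Y_{ji}=m_j(X_i)+\sigma_j(X_i)\,\varepsilon_{ji},$$

where $\varepsilon_{ji}$ has distribution function $F_j$ and density $f_j$. Each error separately is independent of $X_i$; the pair need not be. Given estimators $\hat m_j,\hat\sigma_j$, let $\hat J$ be the joint empirical distribution function of the residuals $\hat\varepsilon_{ji}=\{Y_{ji}-\hat m_j(X_i)\}/\hat\sigma_j(X_i)$, with margins $\hat F_j$. The estimator of $\bar C$ is

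$$\bar C_n(u)=\hat J\big(\hat F_1^{-1}(u_1),\hat F_2^{-1}(u_2)\big).$$

#### 2.3.1. Parametric location-scale models

Here $m_j=m_j(\cdot,\beta_j)$ and $\sigma_j=\sigma_j(\cdot,\gamma_j)$ are known up to finite-dimensional parameters, for which estimators $\hat\beta_j,\hat\gamma_j$ are substituted.

#### 2.3.2. Nonparametric location-scale models

Here the errors have mean zero and variance one, and

$$\hat m_j(x)=\sum_iw_i(x)Y_{ji},\qquad \hat\sigma_j^2(x)=\sum_iw_i(x)\{Y_{ji}-\hat m_j(X_i)\}^2 .$$

The two margins may use different bandwidths.

## 3. Theoretical results

The assumptions are listed in the appendices. They follow from the corresponding assumptions of GOV, under two readings that GOV also rely on. The expectations in their Theorem 1 are finite, as its statement requires. The derivatives on $R_X$ assumed in their Theorems 2 and 7 are bounded, as in their proofs.

### 3.1. Asymptotic results for the partial copula estimator

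Put $q_j(s)=f_j(F_j^{-1}(s))\,\big(1,F_j^{-1}(s)\big)^\top$ for $0<s<1$, and $q_j(0)=q_j(1)=0$. Further, let

$$\psi(U_i,u)=\mathbb I\{U_i\le u\}-\bar C(u)-\sum_j\bar C^{(j)}(u)\big[\mathbb I\{U_{ji}\le u_j\}-u_j\big].$$

#### 3.1.1. Parametric location-scale adjustments

With dots denoting gradients in the parameters at their true values, put

$$G_j(x)=\frac1{\sigma_j(x)}\begin{pmatrix}\dot m_j(x)^\top&0\\0&\dot\sigma_j(x)^\top\end{pmatrix},\qquad \theta_{jn}=\sqrt n\begin{pmatrix}\hat\beta_j-\beta_j\\ \hat\gamma_j-\gamma_j\end{pmatrix}.$$

**Theorem 1** (Theorem 1 of GOV). *In the model of Section 2.3.1, assume the $\sqrt n$-consistency condition **(βγ)** and the regularity conditions **(Cp)**, **(Fp)**, **(mσp)** of Appendix B. Then, uniformly in $u\in[0,1]^2$,*

$$\sqrt n\{\bar C_n(u)-\bar C(u)\}=\frac1{\sqrt n}\sum_i\psi(U_i,u)+\sum_jq_j(u_j)^\top\,\mathsf E_X\Big[\{C_X^{(j)}(u)-\bar C^{(j)}(u)\}G_j(X)\Big]\theta_{jn}+o_P(1).$$

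The diagonal blocks of the expectation are the vectors $\mathbf A_j^\top$ and $\mathbf B_j^\top$ of GOV.

#### 3.1.2. Nonparametric location-scale adjustments

Put $\xi_{ji}=\big(\varepsilon_{ji},(\varepsilon_{ji}^2-1)/2\big)^\top$.

**Theorem 2** (Theorem 2 of GOV). *In the model of Section 2.3.2, assume the bandwidth condition **(Bwn)** and the smoothness, design and fourth-moment conditions **(Cn)**, **(Fn)**, **(kn)**, **(Xn)**, **(mσ)** of Appendix C. Then, uniformly in $u\in[0,1]^2$,*

$$\sqrt n\{\bar C_n(u)-\bar C(u)\}=\frac1{\sqrt n}\sum_i\Big[\psi(U_i,u)+\sum_j\{C_{X_i}^{(j)}(u)-\bar C^{(j)}(u)\}\,q_j(u_j)^\top\xi_{ji}\Big]+o_P(1).$$

### 3.2. Asymptotic result for the average conditional Kendall's tau

This result needs no location-scale model.

**Theorem 3** (contains Theorem 7 of GOV). *Assume **(kn)** and **(Xn)** of Appendix C and the smoothness condition **(H)** of Appendix D. If $nh^4\to0$ and $nh^2\to\infty$, then*

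$$\sqrt n(\tau_n^A-\tau^A)=\frac1{\sqrt n}\sum_i\big[8C_{X_i}(U_i)-4U_{1i}-4U_{2i}+2-\tau(X_i)-\tau^A\big]+o_P(1).$$

The summand is the function (5.9) of GOV. They require $nh^{3+\delta}/\log n\to\infty$ for some $\delta>0$, which is stronger than $nh^2\to\infty$.

## 4. Conclusion and Discussion

Table 1 shows what replaces each ingredient of the original proofs. Beyond elementary analysis and probability, we quote only Bernstein's inequality and Donsker's theorem for the ordinary empirical distribution function.

TABLE 1. *Ingredients of the proofs*

| Step | GOV | This paper |
|---|---|---|
| Empirical remainder for residuals | Imported from the companion paper | Union bound and bisection |
| Control of nonparametric $\hat m_j,\hat\sigma_j$ | Imported uniform rate $o_P(n^{-1/3})$ and smoothness bounds | Pointwise first and second moments |
| Passage to quantiles | Quantile expansions and the delta method in each model | One direct inversion for both models |
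| Average Kendall's tau | A $U$-statistic of degree three, VC classes, a maximal inequality for degenerate $U$-processes | Conditional variances of a double sum |

GOV deduce their Theorems 4 and 5, on the partial Kendall's tau, from Theorems 1 and 2 by the delta method; we do not repeat that step. Their Theorems 3 and 6, which give rates under fully nonparametric adjustment, are not treated here.

## Appendices A–E: Assumptions, proofs and auxiliary results

Throughout, $n$ is large, and $K$ is a nonrandom constant, independent of $n$, that may change from line to line. For a vector or matrix, $|\cdot|$ is the sum of the absolute entries. Probabilities are outer probabilities where necessary.

Call a sequence of processes $W_n$ on $[0,1]^2$ *regular* if $\sup|W_n|=O_P(1)$ and

$$\sup_{|u-v|\le\delta_n}|W_n(u)-W_n(v)|=o_P(1)\quad\text{whenever }\delta_n\to0 .$$

We use two textbook facts (van der Vaart and Wellner, 1996).

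* *Bernstein's inequality.* If $V_i$ are i.i.d. and centred, with $|V_i|\le2$ and variance at most $\Delta$, then $\mathsf P(|n^{-1/2}\sum_iV_i|>z)\le2\exp\{-z^2/(2\Delta+2z/\sqrt n)\}$ for $z>0$.
* *Donsker's theorem.* The process $n^{-1/2}\sum_i[\mathbb I\{U_i\le v\}-\bar C(v)]$ is regular. The empirical distribution function $\hat F_X$ of the covariates satisfies $\sup|\hat F_X-F_X|=O_P(n^{-1/2})$.

## Appendix A: A common reduction for location-scale models

For a measurable function $t:R_X\to\mathbb R^2$, put $\|t\|=\mathsf E_X|t(X)|$ and

$$Z_n(t)=\frac1{\sqrt n}\sum_i\big[\mathbb I\{U_i\le t(X_i)\}-\mathsf P\{U\le t(X)\}\big],$$

where $t$ is held fixed in the probability. Points of $[0,1]^2$ are identified with constant functions.

Each coordinate of $U$ is uniform given $X$, so the events $\{U\le s(X)\}$ and $\{U\le t(X)\}$ differ by a set of probability at most $\|s-t\|$. In particular, $t^-\le t\le t^+$ implies

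$$Z_n(t^-)-\sqrt n\,\|t^+-t^-\|\ \le\ Z_n(t)\ \le\ Z_n(t^+)+\sqrt n\,\|t^+-t^-\|. \tag{A.1}$$

Let $\ell(s)=(1,s)^\top$. For $y\in\mathbb R^2$ and $e=(e_1,e_2)\in\mathbb R^2\times\mathbb R^2$, define

$$F(y)=\big(F_j(y_j)\big)_{j},\qquad T(y,e)=\big(F_j(y_j+\ell(y_j)^\top e_j)\big)_{j},\qquad \Gamma_j(x,v)=C_x^{(j)}(v)\,q_j(v_j).$$

Collect the estimation errors in $d=(d_1,d_2)$, where

$$d_j=\Big(\frac{\hat m_j-m_j}{\sigma_j},\ \frac{\hat\sigma_j}{\sigma_j}-1\Big)^\top,$$

and put $t_y(x)=T(y,d(x))$.

**Proposition A.1.** *Assume **(Cp)** and **(Fp)**, and let $\omega$ be as in Lemma E.3. Suppose that $\hat\sigma_1,\hat\sigma_2$ are positive on $R_X$ with probability tending to one, and that:*

1. $\sqrt n\,\mathsf E_X\big[|d(X)|\,\omega(|d(X)|)\big]=o_P(1)$;
2. $\sup_y|Z_n(t_y)-Z_n(F(y))|=o_P(1)$;
3. *there are random linear functionals $\Lambda_j=\Lambda_{jn}$ such that $v\mapsto\Lambda_j(\Gamma_j(\cdot,v))$ is regular and equals $\sqrt n\,\mathsf E_X[\Gamma_j(X,v)^\top d_j(X)]+o_P(1)$ uniformly in $v$.*

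*Then, uniformly in $u\in[0,1]^2$,*

$$\sqrt n\{\bar C_n(u)-\bar C(u)\}=\frac1{\sqrt n}\sum_i\psi(U_i,u)+\sum_j\Lambda_j\Big(\{C^{(j)}_{\cdot}(u)-\bar C^{(j)}(u)\}\,q_j(u_j)\Big)+o_P(1).$$

*Proof.* Almost surely $\varepsilon_{ji}=F_j^{-1}(U_{ji})$. Hence $\hat J(y)=n^{-1}\sum_i\mathbb I\{U_i\le t_y(X_i)\}$ for all $y$ when the $\hat\sigma_j$ are positive. With $v=F(y)$, Lemma E.3 and conditions 1–3 give, uniformly in $y$,

$$\sqrt n\{\hat J(y)-\bar C(v)\}=Z_n(t_y)+\sqrt n\,\mathsf E_X\big[C_X(t_y(X))-C_X(v)\big]=W_n(v)+o_P(1), \tag{A.2}$$

where $W_n(v)=Z_n(v)+\sum_j\Lambda_j(\Gamma_j(\cdot,v))$ is regular.

It remains to invert the margins, as in Segers (2012) and Bücher and Volgushev (2013). By regularity and the continuity of $F$, (A.2) extends to infinite $y_j$ and to left limits of $\hat J$. Put $W_{1n}(s)=W_n(s,1)$ and $W_{2n}(s)=W_n(1,s)$. Infinite arguments in (A.2) show that $W_{jn}(0)$ and $W_{jn}(1)$ are $o_P(1)$.

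Now take $y_j=\hat F_j^{-1}(u_j)$, so that $\hat F_j(y_j-)\le u_j\le\hat F_j(y_j)$. The margins of (A.2) give $\sqrt n(u_j-v_j)=W_{jn}(v_j)+o_P(1)$. Thus $v-u=O_P(n^{-1/2})$ uniformly in $u$, and $v$ may be replaced by $u$ inside $W_n$ and $W_{jn}$. Applying the mean value theorem to $\bar C(v)-\bar C(u)$, one coordinate at a time, we get

$$\sqrt n\{\bar C_n(u)-\bar C(u)\}=W_n(u)-\sum_j\bar C^{(j)}(u^j)\,W_{jn}(u_j)+o_P(1)$$

for points $u^j$ with $|u^j-u|\le|v-u|$.

The function $\bar C^{(j)}=\mathsf E\,C_X^{(j)}$ lies in $[0,1]$ and is continuous where $0<u_j<1$. If $\eta_n\to0$ slowly enough, then $\bar C^{(j)}(u^j)-\bar C^{(j)}(u)=o_P(1)$ uniformly for $u_j\in[\eta_n,1-\eta_n]$. For the remaining $u_j$, we have $W_{jn}(u_j)=o_P(1)$ uniformly. So $u^j$ may be replaced by $u$.

Finally, $\Gamma_1(x,(s,1))=q_1(s)$ and $\Gamma_2(x,(s,1))=0$. Hence $W_{1n}(s)=Z_n((s,1))+\Lambda_1(q_1(s))$, and symmetrically for $W_{2n}$. Linearity of $\Lambda_j$ gives the result. □

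## Appendix B: Parametric location-scale models

### Regularity assumptions

* **(Cp)** The derivatives $C_x^{(j)}$, $x\in R_X$, exist and are equicontinuous on $\{u\in[0,1]^2:0<u_j<1\}$.
* **(βγ)** $\theta_{jn}=O_P(1)$.
* **(Fp)** $f_j$ is continuous, and $q_j$ is continuous on $[0,1]$. (These are (F1p) and (F2p) of GOV.)
* **(mσp)** For $x\in R_X$ and parameters near the true ones, the parameter gradients of $m_j$ and $\sigma_j$ are jointly uniformly continuous, and $\sigma_j$ is bounded away from zero. Also $\mathsf E|G_j(X)|<\infty$.

### Proof of Theorem 1

We check the conditions of Proposition A.1. The use of a grid together with monotonicity is classical for parametric residuals; see Koul (2002).

By **(βγ)** it suffices to work on the event $|\theta_{1n}|+|\theta_{2n}|\le M$ for an arbitrary fixed $M$. On this event $\hat\sigma_j>0$. The mean value theorem and **(mσp)** give a nonrandom sequence $\eta_n\to0$ such that, for all $x$,

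$$|\sqrt n\,d_j(x)-G_j(x)\theta_{jn}|\le\eta_n,\qquad \sqrt n\,|d(x)|\le g(x):=1+M\{|G_1(x)|+|G_2(x)|\}.$$

Put $r_n=g\,\omega(g/\sqrt n)+\eta_n\max_j\sup|q_j|$. By dominated convergence $\mathsf E\,r_n(X)\to0$, which gives condition 1.

Condition 3 holds with $\Lambda_j(c)=\mathsf E_X[c(X)^\top G_j(X)]\theta_{jn}$, because $\Gamma_j$ is bounded and is uniformly continuous in $v$, uniformly in $x$.

For condition 2, let $v=F(y)$. By (E.2), $t^-\le t_y\le t^+$, where

$$t_j^\pm=v_j+n^{-1/2}\{q_j(v_j)^\top G_j\theta_{jn}\pm r_n\}.$$

The components of $t^\pm$ and $v$ are linear combinations, with coefficients in $[-1,1]$, of $1$, $r_n$ and the entries of $G_1,G_2$. The family of all such functions satisfies the hypothesis of Lemma E.1: round the coefficients to multiples of $1/n$ and add $\pm(1+r_n+|G_1|+|G_2|)/n$.

Since $\|t^\pm-v\|\le K/\sqrt n$, that lemma and (A.1) give, outside an event of vanishing probability,

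$$\sup_y|Z_n(t_y)-Z_n(F(y))|\le Kn^{-1/4}\log n+4\,\mathsf E\,r_n(X)\to0 .\qquad\square$$

## Appendix C: Nonparametric location-scale models

### Regularity assumptions

* **(Cn)** For $j,j'\in\{1,2\}$, the second partial derivatives of $C_x$ satisfy $|C_x^{(j,j')}(u)|\le K\{u_j(1-u_j)u_{j'}(1-u_{j'})\}^{-1/2}$ on $(0,1)^2$ for all $x$. Also $|C_x^{(j)}(u)-C_{x'}^{(j)}(u)|\le K|x-x'|$ for all $x,x',u$.
* **(Bwn)** Each bandwidth satisfies $nh^4\to0$ and $nh^{3+\delta}/\log n\to\infty$ for some $\delta>0$.
* **(Fn)** $f_j$ is continuously differentiable, $(1+|y|)^2f_j'(y)$ is bounded, and $\mathsf E\,\varepsilon_{ji}^4<\infty$. (This follows from (F1n) and (F2n) of GOV.)
* **(kn)** $k$ is a continuously differentiable symmetric density with support $[-1,1]$.
* **(Xn)** $R_X$ is a bounded interval, on which $f_X$ is uniformly continuous and bounded away from zero.
* **(mσ)** $m_j$ and $\sigma_j$ have bounded second derivatives, and $\inf\sigma_j>0$.

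Whenever **(Xn)** is assumed, we rescale so that $R_X=(0,1)$. We then work on the events $\Omega_n$ of Lemma E.4 and write $\mathsf E^*$ for expectation given $X_1,\dots,X_n$. Nonrandom bounds on $\mathsf E^*$ give bounds in probability by Markov's inequality.

### Proof of Theorem 2

#### Moment bounds

Fix a margin and drop the index $j$. By **(Bwn)**, $1/(nh)\le h^2=o(n^{-1/2})$. Let $L(x)=\sum_iw_i(x)\xi_i$, and define $\tilde d$ and $r$ by

$$\tilde d=\Big(\frac{\hat m-m}{\sigma},\ \frac{\hat\sigma^2-\sigma^2}{2\sigma^2}\Big)^\top=L+r .$$

We claim that, for every $x$,

$$\mathsf E^*\big[|L(x)|^2+h^2|L'(x)|^2\big]\le\frac K{nh},\qquad \mathsf E^*\big[|r(x)|+h|r'(x)|\big]\le Kh^2 . \tag{C.1}$$

The first bound follows from Lemma E.4(a), since the $\xi_i$ are conditionally independent and centred with finite variance.

For the second, write $\sigma_i=\sigma(X_i)$ and $D_i=\hat m(X_i)-m(X_i)$. With $B_g$ as in Lemma E.4(b),

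$$\hat m-m=B_m+\sum_iw_i\sigma_i\varepsilon_i,$$

$$\hat\sigma^2-\sigma^2=B_{\sigma^2}+\sum_iw_i\sigma_i^2(\varepsilon_i^2-1)+\sum_iw_i(D_i^2-2\sigma_i\varepsilon_iD_i).$$

Up to the factors $1/\sigma$ and $1/(2\sigma^2)$, which are bounded with bounded derivatives, $r$ consists of three kinds of terms.

*Bias.* The terms $B_m$ and $B_{\sigma^2}$ are covered by Lemma E.4(b).

*Replacing $\sigma_i$ by $\sigma(x)$ in the two linear sums.* The error, and $h$ times its derivative, are centred sums of at most $Knh$ independent terms with coefficients $O(1/n)$. Their variances are at most $Kh/n\le Kh^4$.

*The last sum.* Let $c_i$ stand for $w_i(x)$ or $hw_i'(x)$. Since $\sum_i|c_i|\le K$ and $\mathsf E^*D_i^2\le K\{h^4+1/(nh)\}$, we have $\mathsf E^*|\sum_ic_iD_i^2|\le Kh^2$. Next,

$$\sum_ic_i\sigma_i\varepsilon_iD_i=\sum_ic_i\sigma_i\varepsilon_iB_m(X_i)+\sum_{i,l}c_iw_l(X_i)\sigma_i\sigma_l\,\varepsilon_i\varepsilon_l .$$

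The first sum has absolute mean at most $Kh^2$. The double sum involves at most $Knh$ indices and has coefficients $O((nh)^{-2})$. Its diagonal therefore has absolute mean at most $K/(nh)$. The products $\varepsilon_i\varepsilon_l$, $i<l$, are orthonormal, so the rest has second moment at most $K/(nh)^2$. This proves (C.1).

#### Conditions 1 and 2

Integrate (C.1) over $x$, and use $\sup|g|\le\int_0^1(|g|+|g'|)$. This gives $\sup|r|=O_P(h)$, and then

$$\sup|\tilde d|+\int|\tilde d'|=O_P\big(h+(nh^3)^{-1/2}\big),\qquad \int|\tilde d|^2\le2\int|L|^2+2\sup|r|\int|r|=O_P(h^2).$$

By **(Bwn)**, $h\le n^{-1/4}$ and $nh^3\ge h^{-\delta}\ge n^{\delta/4}$. The first quantity is thus $o_P(n^{-\kappa})$ for some $\kappa\in(0,1)$. In particular, $\hat\sigma^2>0$ on $R_X$ with probability tending to one.

The map $(a,b)\mapsto(a,\sqrt{1+2b}-1)$ takes $\tilde d$ to $d$. It is smooth near the origin and equals the identity to first order. Hence

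$$\sup|d|+\int|d'|=o_P(n^{-\kappa}),\qquad \int|d|^2+\int|d-L|=o_P(n^{-1/2}). \tag{C.2}$$

This holds for both margins, with a common $\kappa$. Condition 1 follows because $\omega(s)\le Ks$ by Lemma E.3(b).

By Lemma E.3(a), the derivative of $T(y,e)$ in $e$ is bounded uniformly in $y$ and $|e|\le1/2$. So, with probability tending to one, every curve $t_y$ satisfies the hypothesis of Lemma E.2 with $v=F(y)$ and $R=n^{-\kappa}$. This gives condition 2.

#### Condition 3

Drop $j$ again, and put

$$\Lambda(c)=\frac1{\sqrt n}\sum_ic(X_i)^\top\xi_i,\qquad \tilde\Lambda(c)=\sqrt n\,\mathsf E_X[c(X)^\top L(X)]=\frac1{\sqrt n}\sum_i\tilde c_i^{\,\top}\xi_i,$$

where $\tilde c_i=n\int c\,w_i\,dF_X$. By (C.2), it suffices to show that $\Lambda(\Gamma(\cdot,v))$ is regular and differs from $\tilde\Lambda(\Gamma(\cdot,v))$ by $o_P(1)$ uniformly in $v$. We treat the two coordinates separately, so $c$, $\xi_i$ and $\Gamma$ are now scalar.

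By Lemma E.4(c), $|\tilde c_i|\le K\sup|c|$. For a fixed Lipschitz function $c$, also $\tilde c_i-c(X_i)\to0$ uniformly outside a set of at most $Knh$ indices. Consequently

$$\mathsf E^*\Lambda(c)^2+\mathsf E^*\tilde\Lambda(c)^2\le K\sup c^2,\qquad \mathsf E^*\{\tilde\Lambda(c)-\Lambda(c)\}^2\to0 . \tag{C.3}$$

Expand $\Gamma(\cdot,v)=\sum_{l\ge0}b_l(v)\chi_l$ in the functions $\chi_l(x)=\cos(\pi lx)$. The coefficients are continuous in $v$. By **(Cn)**, $\partial_x\Gamma$ is bounded almost everywhere, so integration by parts and Bessel's inequality give $\sum_ll^2b_l(v)^2\le K$. The series therefore converges uniformly, and by the Cauchy–Schwarz inequality

$$\mathsf E^*\sup_v\Big|\sum_{l>N}b_l(v)\Lambda(\chi_l)\Big|^2\le K\sum_{l>N}\frac{\mathsf E^*\Lambda(\chi_l)^2}{l^2}\le\frac KN .$$

The same bound holds for $\tilde\Lambda$. For the finite sums over $l\le N$, both required properties follow from (C.3). Letting $N\to\infty$ proves condition 3, and Proposition A.1 gives the theorem. □

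## Appendix D: The average conditional Kendall's tau

* **(H)** The margins of $H_x$ are continuous. The first two derivatives of $H_x(y)$ in $x$ exist and are bounded uniformly in $(x,y)$.

### Proof of Theorem 3

We use the projection idea of Hoeffding (1948), conditionally on the covariates. Put

$$s(y,y')=2\,\mathbb I\{y<y'\}+2\,\mathbb I\{y'<y\}-1,$$

$$g_x(y)=\int s(y,y')\,dH_x(y')=4H_x(y)-2F_{1x}(y_1)-2F_{2x}(y_2)+1 .$$

By **(H)** and Lemma E.4(b),

$$|g_{x'}(y)-g_x(y)|\le K|x'-x|,\qquad \Big|\sum_iw_i(x)g_{X_i}(y)-g_x(y)\Big|\le Kh^2 . \tag{D.1}$$

Indeed, these bounds hold for $H_x(y)$, and they pass to the margins when one coordinate of $y$ tends to infinity. The function $\tau(x,z)=\int g_x\,dH_z$ is symmetric, so it inherits (D.1) in each argument. Moreover $\tau(x,x)=\tau(x)$.

#### Decomposition

Since $\sum_iw_i=1$, $\sum_i|w_i|\le K$ and $\sum_iw_i^2\le K/(nh)=o(n^{-1/2})$,

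$$\tau_n^A=\sum_{i,l}a_{il}\,s(Y_i,Y_l)+o(n^{-1/2}),\qquad a_{il}=\int w_iw_l\,d\hat F_X .$$

By Lemma E.4(a), $a_{il}=0$ unless $|X_i-X_l|\le2h$, and

$$|a_{il}|\le\frac K{n^2h},\qquad \sum_l|a_{il}|\le\frac Kn .$$

The variables $\zeta_i=g_{X_i}(Y_i)-\tau(X_i)$ are bounded, and are conditionally independent and centred. Define $r_{il}$ by

$$s(Y_i,Y_l)=\tau(X_i,X_l)+\zeta_i+\zeta_l+r_{il}.$$

#### The mean

Applying the second bound of (D.1) to each argument in turn gives $\sum_{i,l}w_i(x)w_l(x)\tau(X_i,X_l)=\tau(x)+O(h^2)$. Hence

$$\sum_{i,l}a_{il}\,\tau(X_i,X_l)=\frac1n\sum_i\tau(X_i)+o(n^{-1/2}).$$

#### The linear part

We have $\sum_{i,l}a_{il}(\zeta_i+\zeta_l)=2n^{-1}\sum_i\lambda_i\zeta_i$, where $\lambda_i=n\int w_i\,d\hat F_X$. By Lemma E.4(c), $\sum_i(\lambda_i-1)^2=o(n)$. Replacing $\lambda_i$ by one therefore causes an error with conditional second moment $o(1/n)$.

#### The remainder

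The $r_{il}$ are bounded and symmetric, and the diagonal contributes at most $K/(nh)$. For $i\ne l$ we have $\mathsf E^*r_{il}=0$. If also $a_{il}\ne0$, then (D.1) gives

$$\mathsf E^*[r_{il}\mid Y_i]=\{g_{X_l}(Y_i)-g_{X_i}(Y_i)\}-\{\tau(X_i,X_l)-\tau(X_i)\}=O(h).$$

Two such terms are uncorrelated if they share no index, and have covariance $O(h^2)$ if they share exactly one. Thus

$$\mathsf E^*\Big(\sum_{i\ne l}a_{il}r_{il}\Big)^2\le K\sum_{i,l}a_{il}^2+Kh^2\sum_i\Big(\sum_l|a_{il}|\Big)^2\le\frac K{n^2h}+\frac{Kh^2}n=o(1/n).$$

Altogether, $\tau_n^A=n^{-1}\sum_i\{\tau(X_i)+2\zeta_i\}+o_P(n^{-1/2})$. Since $g_{X_i}(Y_i)=4C_{X_i}(U_i)-2U_{1i}-2U_{2i}+1$, this is the assertion. □

## Appendix E: Auxiliary results

**Lemma E.1.** *Let $\mathcal T_n$ and $\mathcal G_n$ be nonrandom families of measurable functions $R_X\to\mathbb R^2$, and let $p$ be a constant. Suppose that $\mathcal G_n$ has at most $n^p$ members. Suppose also that each $t\in\mathcal T_n$ satisfies $t^-\le t\le t^+$ for some $t^\pm\in\mathcal G_n$ with $\|t^+-t^-\|\le p/n$. Then, with probability tending to one,*

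$$|Z_n(s)-Z_n(t)|\le K\log n\,\big(\|s-t\|^{1/2}+n^{-1/2}\big)\qquad\text{for all }s,t\in\mathcal T_n .$$

*Proof.* For a fixed pair, Bernstein's inequality with $\Delta=\|s-t\|$ bounds the failure probability by $2n^{-K/4}$. With $K>8p$, a union bound covers all pairs in $\mathcal G_n$. For $s,t\in\mathcal T_n$, (A.1) gives

$$Z_n(s)-Z_n(t)\le Z_n(s^+)-Z_n(t^-)+2p/\sqrt n,$$

and $\|s^+-t^-\|\le\|s-t\|+2p/n$. Enlarge $K$ and interchange $s$ and $t$. □

**Lemma E.2.** *With probability tending to one, the following holds for all $R\in[1/n,1]$, all $v\in[0,1]^2$ and all $t:R_X\to[0,1]^2$. If each $t_j$ has total variation at most $R$ and $\sup|t_j-v_j|\le R$, then*

$$|Z_n(t)-Z_n(v)|\le K\sqrt R\,\log^2n .$$

*Proof.* Bisection at the quantiles of $X$ gives nested partitions $\mathcal I_l$ into $2^l$ intervals of probability $2^{-l}$. Lemma E.1 applies to the functions $u\,\mathbb I_I$ with $u\in[0,1]^2$, $I\in\mathcal I_l$ and $2^l\le n$: round $u$ up and down to multiples of $1/n$. We work on the resulting event.

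Let $t^{[l]}$ equal, on each $I\in\mathcal I_l$, the componentwise supremum of $t$ over $I$, and let $t^{[-1]}=v$. The oscillations of $t_j$ over the intervals of a partition add up to at most $R$. Hence, for $l\ge0$,

$$\|t^{[l]}-t\|\le2R\,2^{-l},\qquad \|t^{[l]}-t^{[l-1]}\|\le4R\,2^{-l}.$$

Choose $N$ with $2^N\le\sqrt{nR}<2^{N+1}$. Almost surely all $U_{ji}$ are positive, so $Z_n(s)=\sum_{I\in\mathcal I_l}Z_n(s\,\mathbb I_I)$ for every $s$. For $0\le l\le N$, Lemma E.1 and the Cauchy–Schwarz inequality now give

$$|Z_n(t^{[l]})-Z_n(t^{[l-1]})|\le K\log n\,\Big\{\big(2^l\,\|t^{[l]}-t^{[l-1]}\|\big)^{1/2}+\frac{2^l}{\sqrt n}\Big\}\le3K\sqrt R\,\log n .$$

Also $Z_n(t)\le Z_n(t^{[N]})+4\sqrt R$ by (A.1). Adding the $N+1=O(\log n)$ steps proves the upper bound. Infima in place of suprema prove the lower bound. □

The next lemma is deterministic. In part (b), the bound on $q_j$ is a form of the inequality of Glaeser (1963), and the weighted derivative bound corresponds to Remark 1 of Neumeyer, Omelka and Hudecová (2019).

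**Lemma E.3.** *(a) Assume **(Cp)** and **(Fp)**. Then $\Gamma_j$ is bounded, and is uniformly continuous in $v$, uniformly in $x$. The derivative of $T(y,e)$ in $e$ is bounded uniformly in $y$ and $|e|\le1/2$. There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $x,y,e$ and $v=F(y)$,*

$$\Big|C_x(T(y,e))-C_x(v)-\sum_j\Gamma_j(x,v)^\top e_j\Big|\le|e|\,\omega(|e|), \tag{E.1}$$

$$|T_j(y,e)-v_j-q_j(v_j)^\top e_j|\le|e|\,\omega(|e|). \tag{E.2}$$

*(b) **(Cn)** and **(Fn)** imply **(Cp)** and **(Fp)**, and under them one may take $\omega(s)\le Ks$.*

*Proof.* The continuous density $f_j$ vanishes on every nondegenerate closed interval where $F_j$ is constant. Hence

$$f_j(s)\,\ell(s)=q_j(F_j(s))\qquad\text{for all real }s. \tag{E.3}$$

(a) The assertion on $\Gamma_j$ follows from **(Cp)**, because $0\le C_x^{(j)}\le1$ and $q_j$ is continuous and vanishes at $0$ and $1$. The function $z\mapsto C_x(F(z))$ has the continuous partial derivatives $C_x^{(j)}(F(z))f_j(z_j)$. Where $F_j(z_j)\in\{0,1\}$, this holds because $f_j(z_j)=0$ and copulas are Lipschitz.

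Let $|e|\le1/2$ and $z_j=y_j+\ell(y_j)^\top e_j$. Then

$$|z_j-y_j|\le|e|(1+|y_j|)\le2|e|(1+|z_j|). \tag{E.4}$$

The gradient of $T_j$ in $e_j$ is $f_j(z_j)\ell(y_j)$. By (E.3) and (E.4), it lies within $K|e|$ of $q_j(F_j(z_j))$. It is therefore bounded, and $|F(z)-v|\le K|e|$. In the same way, the gradient of $C_x(T(y,e))$ in $e_j$ lies within $K|e|$ of $\Gamma_j(x,F(z))$. Uniform continuity and the mean value theorem give (E.1) and (E.2). For $|e|>1/2$, both left-hand sides are trivially at most $K|e|$.

(b) Fix $\eta>0$. For $u_j\in[\eta,1-\eta]$, the bound on $C_x^{(j,j)}$ makes $C_x^{(j)}$ the limit of its difference quotients uniformly in $(x,u)$. Each quotient is Lipschitz in $u$, uniformly in $x$. This gives **(Cp)**.

Let $y$ be real with $u=F_j(y)\in(0,1)$, and put $\varphi(s)=F_j(y+s(1+|y|))$. Then $\varphi'(0)=|q_j(u)|$, and $|\varphi''|\le K$ on $[-1/2,1/2]$ by **(Fn)**. Since $0\le\varphi\le1$, Taylor's formula gives $s|q_j(u)|\le\min(u,1-u)+Ks^2$ for $0<s\le1/2$. The choice $s=\sqrt{u(1-u)}$ yields

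$$|q_j(u)|\le K\sqrt{u(1-u)}. \tag{E.5}$$

So $q_j$ is continuous at $0$ and $1$. If $u_n\to u\in(0,1)$, then $F_j^{-1}(u_n)$ is bounded and $F_j$ equals $u$ at each of its limit points. Thus $q_j(u_n)\to q_j(u)$ by (E.3), which gives **(Fp)**.

On the rectangle where $F(y)\in(0,1)^2$, (E.3), (E.5), **(Cn)** and **(Fn)** give

$$(1+|y_{j'}|)\,\Big|\frac{\partial\,\Gamma_j(x,F(y))}{\partial y_{j'}}\Big|\le|C_x^{(j,j')}(v)|\,|q_j(v_j)|\,|q_{j'}(v_{j'})|+(1+|y_j|)\,|(f_j\ell)'(y_j)|\le K .$$

Consequently, on this rectangle,

$$|\Gamma_j(x,F(z))-\Gamma_j(x,F(y))|\le K\sum_{j'}\Big|\int_{y_{j'}}^{z_{j'}}\frac{ds}{1+|s|}\Big| .$$

The bound extends to the closure by continuity. It then holds everywhere, since projecting onto the closure leaves $F$ unchanged and does not increase the integrals. For $z$ as in (E.4), the right-hand side is at most $K|e|$. The argument of (a) now gives $\omega(s)\le Ks$. □

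The last lemma collects standard properties of local linear weights. Part (c) is close to Lemma 4.4 of Müller, Schick and Wefelmeyer (2004), and the integration by parts goes back to Nadaraya (1965).

**Lemma E.4.** *Assume **(kn)**, **(Xn)**, $h\to0$ and $nh^2\to\infty$. There are events $\Omega_n$, determined by the covariates and with $\mathsf P(\Omega_n)\to1$, on which the following hold with nonrandom bounds.*

*(a) Every interval of length $h$ contains at most $Knh$ covariates. For all $i$ and $x\in R_X$, $|w_i(x)|+h|w_i'(x)|\le K(nh)^{-1}\,\mathbb I\{|x-X_i|\le h\}$.*

*(b) For twice differentiable $g$, the function $B_g=\sum_iw_i\,g(X_i)-g$ satisfies $|B_g|+h|B_g'|\le Kh^2\sup|g''|$.*

*(c) For $Q=F_X$ and $Q=\hat F_X$, we have $n\int|w_i|\,dQ\le K$ for all $i$. Moreover, $n\int w_i\,dQ\to1$ uniformly over the $i$ with $X_i\in[2h,1-2h]$, which are all but at most $Knh$ indices.*

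*Proof.* Let $\eta_n=(nh^2)^{-1/4}$ and $\Omega_n=\{\sup|\hat F_X-F_X|\le\eta_nh\}$. Then $\mathsf P(\Omega_n)\to1$, and the counting bound in (a) holds on $\Omega_n$. For continuously differentiable $g$, integration by parts gives

$$\Big|\int g\,d(\hat F_X-F_X)\Big|\le\eta_nh\int|g'| . \tag{E.6}$$

Hence $S_l(x)=\int s^lk(s)f_X(x-hs)\,ds+O(\eta_n)$ for $l=0,1,2$, uniformly in $x$.

On at least one of the intervals $(-1,0)$ and $(0,1)$, we have $f_X(x-hs)\ge\inf_{R_X}f_X$. The matrix $\int\ell(s)\ell(s)^\top k(s)f_X(x-hs)\,ds$ is therefore uniformly positive definite, so $S_0S_2-S_1^2\ge1/K$. By the counting bound, $S_l$ and $hS_l'$ are bounded. This proves (a) and the first part of (c).

For (b), use the identities $\sum_iw_i(x)=1$ and $\sum_iw_i(x)X_i=x$, and their derivatives. They give $B_g(x)=\sum_iw_i(x)\rho_i$ and $B_g'(x)=\sum_iw_i'(x)\rho_i$, where $\rho_i=g(X_i)-g(x)-g'(x)(X_i-x)$. Now apply (a).

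For $x\in[h,1-h]$ we have $S_l(x)=f_X(x)\int s^lk(s)\,ds+o(1)$ uniformly. By the symmetry of $k$,

$$n\,w_i(x)f_X(x)=h^{-1}k\big((x-X_i)/h\big)\{1+o(1)\}.$$

Integration proves the rest of (c) for $F_X$. Applying (E.6) to $g=nw_i$, for which $\int|g'|\le K/h$, transfers it to $\hat F_X$. □

## References

AKRITAS, M. G. and VAN KEILEGOM, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* **28** 549–567.

BERGSMA, W. P. (2004). Testing conditional independence for continuous random variables. EURANDOM report.

BÜCHER, A. and VOLGUSHEV, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *J. Multivariate Anal.* **119** 61–70.

DERUMIGNY, A. and FERMANIAN, J.-D. (2019). On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. *Depend. Model.* **7** 292–321.

DUDLEY, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

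GIJBELS, I., OMELKA, M. and VERAVERBEKE, N. (2015a). Partial and average copulas and association measures. *Electron. J. Stat.* **9** 2420–2474.

GIJBELS, I., OMELKA, M. and VERAVERBEKE, N. (2015b). Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Statist.* **42** 1109–1126.

GLAESER, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KOUL, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd ed. Springer, New York.

LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

MÜLLER, U. U., SCHICK, A. and WEFELMEYER, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

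NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

NEUMEYER, N. and OMELKA, M. (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.

NEUMEYER, N., OMELKA, M. and HUDECOVÁ, Š. (2019). A copula approach for dependence modeling in multivariate nonparametric time series. *J. Multivariate Anal.* **171** 139–162.

OJEDA, J. (2008). Hölder continuity properties of the local polynomial estimator. *Pre-publicaciones del Seminario Matemático "García de Galdeano"*.

PORTIER, F. and SEGERS, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166** 160–181.

SEGERS, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18** 764–782.

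VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
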